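# Blind Sets of Test Supermartingales with Applications to a Characterisation of the Borda Voting System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential poll can look for the winner of an election by betting against every candidate and discarding those against whom the bet pays off. Tuynman and Mathieu (2026) built optimal test supermartingales for this task, including for voting systems with non-convex winner sets. We ask for which voting systems such bets can succeed at all.

First, we show that in a close election no test supermartingale can eliminate a clear Borda winner, *whichever voting system is being tested*, under four mild axioms. Among scale-invariant systems with rare ties that satisfy these axioms, Borda is the only one whose losers can always be eliminated. Then, we show that no neutral system with rare ties lets a test supermartingale confirm the winner of a close election. Finally, we measure these failures far from a tie. A Condorcet winner who wins each duel with probability $p$ among $N$ candidates can be confirmed only if $p>1-1/N$. Under the Schulze method, a given candidate loses yet cannot be eliminated on a proportion of the preference matrices that tends to one.

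## 1 Introduction

The best bet available may still be worthless. Consider three candidates, and let $\theta_{ij}$ be the probability that a voter prefers $i$ to $j$. Each round of a poll gives one independent comparison per pair, with law $P_{(\theta_{12},\theta_{13},\theta_{23})}$. Comparing moments shows that

$$P_{(0.6,\,0.45,\,0.45)}=\tfrac{55}{80}P_{(0.6,\,0.4,\,0.6)}+\tfrac{22}{80}P_{(0.6,\,0.5,\,0)}+\tfrac{3}{80}P_{(0.6,\,1,\,1)}.$$

On the left, candidate 3 beats both rivals by 55% to 45% and is the only Schulze winner. On the right, candidate 1 is a Schulze winner in every term. A bet that is fair whenever 1 wins is therefore also fair on the left. However long the poll runs, no test supermartingale gains power against candidate 1.

Tuynman and Mathieu (2026) introduced the Posterior Optimal E-value (POE), the best test supermartingale for a given prior, and showed how to compute it for non-convex hypotheses such as "1 is a Schulze winner". They also identified the Borda winner in French election data by eliminating candidates one after the other. Our question is whether this procedure could be relied on with any other voting system.

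We call an alternative *blind* if no test supermartingale has power against it. We first show that non-Borda systems essentially always have blind alternatives (Theorems 1 to 3). We then turn to the reverse test, which tries to confirm a winner, and find that it fails even for Borda (Theorem 4). Finally, we compute the blind set for the Condorcet winner and estimate its size for the Schulze winner (Theorems 5 and 6).

**Prior works in sequential testing with e-values.** A useful e-value exists when the alternative lies outside the convex hull of the null distributions (Grünwald et al., 2024; Zhang et al., 2024). Ramdas et al. (2022) used a sequential form of this principle to show that test supermartingales are powerless for exchangeability. Ram and Ramdas (2026) show that the one-step growth rate can be suboptimal without convexity, and that betting on blocks recovers the optimal rate. Our Lemma 1 is an instance of this known principle.

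The principle does not say which parameter sets are affected. Mixtures of product distributions are rarely products, and some non-convex sets have no blind point (Example 1). For convex sets of Bernoulli parameters, optimal e-values are given by Turner and Grünwald (2022) and Tuynman and Mathieu (2026). We know of no earlier description of the blind alternatives of a voting system.

**Related works in social choice.** Young (1974) characterised the Borda rule using a consistency axiom which makes the winner sets convex. The passage from convexity to Borda in our argument is his idea, and Lemma 3 is a form of the decomposition of margins into cycles and Borda scores (Zwicker, 1991). The new step is to derive convexity from the weaker requirement that bets have power.

## 2 Betting on preference votes

### 2.1 Voting systems

Throughout, there are $N\ge3$ candidates and $D=\binom N2$ duels. We work with the margins $x_{ij}=2\theta_{ij}-1=-x_{ji}$, so that the parameter set is $\Phi=[-1,1]^D$. The norms $\|x\|_\infty$ and $\|x\|_1$ are taken over the $D$ duels. A round $X\sim P_x$ has independent coordinates in $\{-1,1\}$ and mean $x$, and rounds are i.i.d.

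The Borda score and the Borda lead of candidate $i$ are
$$B_i(x)=\sum_jx_{ij},\qquad \gamma_i(x)=\min_{j\ne i}\big(B_i(x)-B_j(x)\big).$$
A voting system is a family of closed sets $\Phi^1,\dots,\Phi^N\subseteq\Phi$, where $\Phi^i$ is the set on which $i$ is a winner. The Borda system is $\Phi^i=\{\gamma_i\ge0\}$.

**Definition 1 (Standard system).** A voting system is *standard* if it is

- *decisive:* there is always at least one winner;
- *neutral:* relabelling the candidates relabels the winners;
- *monotone:* a winner $i$ remains a winner when a margin $x_{ij}$ increases;
- *respectful of dominance:* if $x_{ik}\ge x_{jk}$ for all $j,k$, then $i$ is a winner.

A system has *rare ties* if $\Phi^i\cap\Phi^j$ has empty interior for $i\neq j$. It is *scale-invariant* if $x$ and $\lambda x$ have the same winners for $0<\lambda\le1$. It is *Condorcet-consistent* if a candidate who strictly wins all their duels is the unique winner. In that case, by closedness, $\Phi^i$ contains the Condorcet set
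$$\Gamma^i=\{x\in\Phi:\ x_{ij}\ge0\text{ for all }j\},$$
and dominance is respected automatically.

Borda, Schulze, minimax, Kemeny and ranked pairs are all standard and scale-invariant, with rare ties. The Condorcet system $\Phi^i=\Gamma^i$ is not standard, because it is not decisive.

### 2.2 Test supermartingales and their blind sets

A test supermartingale for $H\subseteq\Phi$ is a sequence of nonnegative functions $E_t(X^1,\dots,X^t)$ with $E_0=1$, such that $\mathbb E_{X^t\sim P_z}[E_t]\le E_{t-1}$ for every past and every $z\in H$. By continuity, we may assume that $H$ is closed. The test rejects $H$ once $E_t\ge1/\alpha$.

**Definition 2 (Blind set).** The *hull* of $H$ is
$$\widehat H=\big\{x\in\Phi:\ P_x\in\operatorname{conv}\{P_z:z\in H\}\big\},$$
and its *blind set* is $\widehat H\setminus H$.

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 1.** *Let $H$ be closed and non-empty. Then $x\in\widehat H$ if and only if $f(x)\ge0$ for every multi-affine $f$ that is nonnegative on $H$.*

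*If $x\in\widehat H$, every test supermartingale for $H$ satisfies $\mathbb P_x(\exists t:E_t\ge1/\alpha)\le\alpha$. Otherwise, some test supermartingale for $H$ tends to infinity $\mathbb P_x$-almost surely.*

*Proof.* Every function on $\{-1,1\}^D$ has a unique multi-affine extension $f$, and $\mathbb E_z[f(X)]=f(z)$. The first claim is thus the separation theorem for a compact convex set.

If $x\in\widehat H$, averaging the supermartingale inequality shows that it holds under $P_x$, and Ville's inequality applies. Otherwise, take $f\ge0$ on $H$ with $f(x)<0$. For small $\varepsilon>0$, the product $\prod_{s\le t}(1-\varepsilon f(X^s))$ is a test supermartingale whose logarithm has positive drift under $P_x$. ∎

In the language of the calculus of variations, $\widehat H$ is the polyconvex hull of $H$ seen as a set of diagonal matrices (Dacorogna, 2008). Lemma 1 also gives $\widehat{\lambda H}=\lambda\widehat H$ for $0<\lambda\le1$. Removing the borders of $\Phi$, as is done to compute POE, therefore only rescales our results.

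To *eliminate* $i$ is to reject $\Phi^i$. To *confirm* $i$ is to reject $L^i$, the closure of $\Phi\setminus\Phi^i$. The parallel test (PPOE) of Tuynman and Mathieu runs a supermartingale for each of the two, at levels $\alpha$ and $\beta$. A point that is blind for one hypothesis belongs to the other, which gives the following.

**Corollary 1.** *If $x$ is blind for $\Phi^i$ or for $L^i$, then any parallel test runs forever with probability at least $1-\alpha-\beta$.*

Theorem 7 of Tuynman and Mathieu bounds the stopping time through the KL divergence to the *mixtures* of null distributions. That divergence vanishes at a blind point, so the bound is infinite there. The lower bound of Agrawal and Ramdas (2025), with which it is compared, uses the divergence to the null itself, which is positive. The two therefore do not match on blind sets.

## 3 Eliminating a candidate

### 3.1 The Borda winner cannot be eliminated

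Our first result says that near a tie, every standard system protects the Borda winner from bets, even when it elects somebody else.

**Theorem 1 (Blindness to Borda winners).** *There is a constant $C_N$, depending only on $N$, such that for every standard system, every candidate $i$ and every $x\in\Phi$,*
$$\gamma_i(x)\ge C_N\|x\|_\infty^2\quad\Longrightarrow\quad x\in\widehat{\Phi^i}.$$

The lead is of first order in $x$ and the threshold is of second order. Hence, if $i$ is the unique Borda winner at $x$, the theorem applies to $\lambda x$ for all small $\lambda>0$.

The proof is in Appendix A. Its main idea is that monotonicity lets us differentiate a bet: if a multi-affine polynomial is nonnegative on a cone of elections won by $i$, and the cone is stable under raising $x_{ij}$, then so is its derivative in $x_{ij}$. Repeating this on a non-linear polynomial yields a linear inequality that ignores one of the duels of $i$. Neutrality rules out any such inequality.

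**Example 1 (The exponent 2 is optimal).** Elect the candidates maximising $s_i(x)=\prod_j(1+x_{ij})$. This system is standard, with rare ties. Its winner sets are defined by the multi-affine inequalities $s_i\ge s_j$, so they have no blind point.

Take $x_{12}=-\lambda$, $x_{13}=2\lambda+\lambda^2$ and all other margins zero, with $\lambda>0$ small. Then $\gamma_1(x)=\lambda^2\ge\|x\|_\infty^2/9$. However, $s_1=(1-\lambda)(1+\lambda)^2<1+\lambda=s_2$, so candidate 1 can be eliminated. The set $\Phi^1$ is not convex, since $x$ lies in its convex hull by Lemma 3.

### 3.2 A characterisation of Borda

The system of Example 1 is not scale-invariant. For systems that are, there is a dichotomy, proved in Appendix B.

**Theorem 2 (Characterisation of Borda).** *Consider a standard, scale-invariant system. If $\Phi^i$ is convex, its blind set is empty. Otherwise, its blind set has non-empty interior.*

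*Moreover, Borda is the only standard, scale-invariant system with rare ties in which every loser can be eliminated by a test supermartingale.*

### 3.3 Condorcet-consistent systems

The constant $C_N$ comes from a compactness argument. For Condorcet-consistent systems we obtain an explicit constant and a stronger conclusion. Recall that the Borda scores sum to zero.

**Theorem 3 (Blindness to above-average candidates).** *For every standard Condorcet-consistent system,*
$$B_i(x)\ge12N\|x\|_1^2\quad\Longrightarrow\quad x\in\widehat{\Phi^i}.$$

The proof is in Appendix C. A candidate can have a positive Borda score while a rival is a strict Condorcet winner. Each of these systems therefore has an open set of blind elections in which a Condorcet winner exists, whatever it does with cycles.

## 4 Confirming a winner

For the second half of the parallel test, Borda is no longer an exception.

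**Theorem 4 (Close elections cannot be confirmed).**

1. *There is $r_N>0$, depending only on $N$, such that for every neutral system with rare ties, $\|x\|_\infty\le r_N$ implies $x\in\widehat{L^i}$.*
2. *For every Condorcet-consistent system, $\|x\|_1\le1/4$ implies $x\in\widehat{L^i}$.*

The proof is in Appendix D. Neither part needs monotonicity or scale invariance. The first rests on the fact that among three non-constant homogeneous multi-affine polynomials, two are always negative at a common point.

The Borda winner can still be identified by eliminating each rival with a separate supermartingale. For the other systems with rare ties covered by Theorem 2, both approaches fail.

## 5 Size of the blind sets

We now leave the neighbourhood of the tie. For $x\in(-1,1)^D$, write $\rho_{ij}=\theta_{ij}/\theta_{ji}$ for the odds of the arc $i\to j$. Our tool is that many weak arcs can be traded for a single strong one.

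**Lemma 2.** *Let $0\le a<r$. Consider independent Bernoulli variables with finite odds $\rho_e\ge a$ such that $\sum_e(\rho_e-a)\ge r-a$. Their joint law is a mixture of product laws in each of which all odds are at least $a$ and one is at least $r$, infinite odds being allowed.*

*Proof.* Let $\nu_\rho=\delta_{-1}+\rho\,\delta_1$, $b_e=\rho_e-a$ and $b=\sum_eb_e$. The joint law is proportional to $\bigotimes_e(\nu_a+b_e\delta_1)$. In the expansion of this product, the terms with at least two factors $\delta_1$ have the required form. The other terms add up to
$$\sum_e\frac{b_e}{b}\;\nu_{a+b}^{(e)}\otimes\bigotimes_{e'\ne e}\nu_a^{(e')},$$
and $a+b\ge r$. ∎

### 5.1 Condorcet

**Theorem 5 (Blind set for Condorcet).** *In the Condorcet system, candidate $i$ can be confirmed at $x\in(-1,1)^D$, that is $x\notin\widehat{L^i}$, if and only if*
$$\sum_{j\ne i}\frac{\theta_{ji}}{\theta_{ij}}<1.$$

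*Proof.* Here $L^i=\{\exists j\neq i:\theta_{ji}\ge\theta_{ij}\}$. If the sum is at least one, apply Lemma 2 to the arcs $j\to i$ with $a=0$ and $r=1$. Otherwise, the multi-affine polynomial
$$\sum_{j\ne i}\theta_{ji}\prod_{k\ne i,j}\theta_{ik}-\prod_{k\ne i}\theta_{ik}$$
is nonnegative on $L^i$ and negative at $x$. ∎

With twelve candidates, someone who wins every duel by 90% to 10% cannot be confirmed. On the line $(\theta_{12},0.6,0.1)$ simulated by Tuynman and Mathieu, candidate 1 wins as soon as $\theta_{12}\ge1/2$, but can be confirmed only when $\theta_{12}>3/4$.

### 5.2 Schulze

The strength of a path is the smallest value of $\theta$ along its arcs. Candidate $i$ is a Schulze winner if, for every $j$, the strongest path from $i$ to $j$ is at least as strong as the strongest path from $j$ to $i$ (Schulze, 2011).

**Theorem 6 (Blind set for Schulze).** *Let $s=\lfloor(N-1)/3\rfloor$, $n=s-\lceil\sqrt s\rceil$ and $x\in(-1,1)^D$. In the Schulze system:*

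1. *if $n\ge4$ and all odds are at least $2/\sqrt n$, then $x\in\widehat{\Phi^i}$ for every $i$;*
2. *if $\sum_{j\ne i}\rho_{ij}<2\sqrt{N-2}$, then $x\notin\widehat{\Phi^i}$;*
3. *the blind set of $\Phi^i$ fills a proportion $1-O(1/\log N)$ of the volume of $\Phi$.*

The proof is in Appendix E. By the first two parts, the smallest lower bound on the odds that prevents all eliminations lies between $(2+o(1))/\sqrt N$ and $(2\sqrt3+o(1))/\sqrt N$.

For instance, fix $\varepsilon>0$ and a prior under which all $\theta_{jk}$ lie in $[\varepsilon,1-\varepsilon]$. For $N$ large, every posterior predictive distribution is a mixture of null distributions, so it is its own projection. The POE for $\Phi^i$ is then identically equal to one.

## 6 Conclusion and future work

We have determined when round-by-round betting can settle an election. Among standard, scale-invariant systems with rare ties, elimination always works for Borda and for no other system, and direct confirmation always works for none.

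These limits concern test supermartingales, and not sequential testing as a whole. Universal inference (Wasserman et al., 2020) and betting on long enough blocks (Ram and Ramdas, 2026) have power at every blind point. There, they do better than POE with any prior.

We leave three questions open. Our proofs give no estimate of $C_N$ and $r_N$; can they be taken polynomial in $N$, as they can for Condorcet-consistent systems? What is the exact constant, between $2$ and $2\sqrt3$, in the Schulze threshold? Finally, which systems have no blind point once scale invariance is dropped?

## A Proof of Theorem 1

In all the proofs we take $i=1$, and $|f|$ denotes the sum of the absolute values of the coefficients of $f$. The *lowest part* of $f\ne0$ is its non-zero homogeneous component of least degree $k$. It equals $\lim_{\lambda\downarrow0}\lambda^{-k}f(\lambda\,\cdot)$.

A non-zero multi-affine polynomial without constant term takes a negative value. Indeed, it is determined by its values on $\{-1,1\}^D$, and these average to zero.

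### A.1 Elections that candidate 1 wins in every standard system

Let $e_{ij}$ be the matrix with $x_{ij}=-x_{ji}=1$ and all other margins zero. A *cycle* is the sum of the $e_{ij}$ over the arcs of a directed cycle through all $N$ candidates. Let $K\subseteq\mathbb R^D$ be the union of the two sets
$$\{x:\ x_{1k}\ge x_{jk}\text{ for all }j,k\},\qquad\Big\{tc+\sum_{j\ne1}v_je_{1j}:\ c\text{ a cycle},\ t\ge0,\ v_j\ge0\Big\}.$$
The set $K$ is a cone containing $0$, and it is stable under raising any $x_{1j}$. Whatever the margins among $2,\dots,N$, the first set contains a matrix with those margins: take all the $x_{1j}$ large.

For every standard system, $K\cap\Phi\subseteq\Phi^1$. For the first set, this is dominance. For the second, $t\le1$ because some arc of $c$ avoids candidate 1. The election $tc$ has a winner and is invariant under rotation along $c$, so everybody wins it. Monotonicity then allows us to add the $v_je_{1j}$.

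**Lemma 3.** *If $\gamma_1(x)\ge0$ and $\delta\ge N^2\|x\|_\infty$, then $x\in\operatorname{conv}(K\cap\delta\Phi)$.*

*Proof.* Let $z_j=\sum_{k\ne j}e_{kj}$. Then $\sum_jz_j=0$, and for $j\ne1$ the matrix $z_j$ belongs to the first set defining $K$.

Let $\bar c_{ij}$ be the average of the cycles containing the arc $i\to j$. Arcs between two other candidates cancel by symmetry, so
$$(N-2)\,\bar c_{ij}=(N-2)e_{ij}+\sum_{k\ne i,j}(e_{jk}+e_{ki})=Ne_{ij}+z_i-z_j.$$
Multiply by $x_{ij}$ and sum over the arcs with $x_{ij}>0$. The right-hand side becomes $Nx+\sum_jB_j(x)z_j$, and therefore
$$x=\frac{N-2}{N}\sum_{x_{ij}>0}x_{ij}\,\bar c_{ij}+\frac1N\sum_{j\ne1}\big(B_1(x)-B_j(x)\big)z_j.$$
This is a nonnegative combination of points of $K\cap\Phi$, with total weight at most $\|x\|_1+B_1(x)\le\delta$. Scale these points by $\delta$ and put the remaining weight on $0$. ∎

### A.2 The non-linear part of a bet

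Write a multi-affine polynomial as $f=f_0+\ell+g$, where $f_0$ is constant, $\ell$ is linear and $g$ collects the terms of degree at least two.

**Lemma 4.** *There is $\kappa\ge1$, depending only on $N$, such that $|g|\le\kappa(f_0+|\ell|)$ whenever $f\ge0$ on $K\cap\Phi$.*

*Proof.* Note that $f_0=f(0)\ge0$. If the lemma fails, normalising $|g|=1$ and passing to a limit gives a non-zero $g$, with all terms of degree at least two, that is nonnegative on $K\cap\Phi$. Its lowest part $h$ has degree $k\ge2$ and is nonnegative on all of $K$.

Let $p\ne0$ be any homogeneous multi-affine polynomial of positive degree that is nonnegative on $K$. Then $p$ depends on some $x_{1j}$. Otherwise it would be nonnegative everywhere, since the other margins are unrestricted in $K$. Moreover, for $x\in K$ and all $v\ge0$,
$$0\le p(x+ve_{1j})=p(x)+v\,\partial_{1j}p(x).$$
Hence $\partial_{1j}p$ is nonnegative on $K$. It is also non-zero, homogeneous, multi-affine and free of $x_{1j}$.

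Applying this step $k-1\ge1$ times to $h$ gives a non-zero linear form that is nonnegative on $K$ and vanishes at some $e_{1j}$. By Lemma 3, the form is nonnegative on $\{\gamma_1\ge0\}$. But $\gamma_1(e_{1j})=1$, so $e_{1j}$ is interior to this set. A non-zero linear form has no local minimum, which is a contradiction. ∎

**Lemma 5.** *Let $H\supseteq K\cap\Phi$ be closed, and let $0<\eta\le\delta\le1$ satisfy $\eta\ge6\kappa\delta^2$. If $x+\eta\Phi\subseteq\operatorname{conv}(H\cap\delta\Phi)$, then $x\in\widehat H$.*

*Proof.* Let $f=f_0+\ell+g$ be nonnegative on $H$. On $\delta\Phi$, the values of $g$ are bounded by $\delta^2|g|$ in absolute value. The affine function $f_0+\ell$ is thus at least $-\delta^2|g|$ on $H\cap\delta\Phi$, and hence on $x+\eta\Phi$. Its minimum on this box is $f_0+\ell(x)-\eta|\ell|$, so
$$f(x)\ge\eta|\ell|-2\delta^2|g|.$$

If $f_0\le2|\ell|$, Lemma 4 gives $|g|\le3\kappa|\ell|$, and so $f(x)\ge0$.

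If $f_0>2|\ell|$, it gives $|g|\le\frac32\kappa f_0$. Since $\kappa\delta^2\le1/6$, we get $f(x)\ge f_0-|\ell|-\delta^2|g|\ge f_0/4\ge0$.

We conclude with Lemma 1. ∎

### A.3 End of the proof

Set $C_N=48\kappa N^5$. The case $x=0$ is clear, so let $x\ne0$ satisfy $\gamma_1(x)\ge C_N\|x\|_\infty^2$. Put
$$\eta=\frac{\gamma_1(x)}{2N},\qquad\delta=2N^2\|x\|_\infty.$$
Then $\eta\ge6\kappa\delta^2$. Since $\gamma_1$ is $2N$-Lipschitz for $\|\cdot\|_\infty$, we also have $\eta\le\|x\|_\infty\le\delta$, and these inequalities force $\delta\le1$.

Every $z\in x+\eta\Phi$ satisfies $\gamma_1(z)\ge0$ and $\|z\|_\infty\le2\|x\|_\infty$. By Lemma 3, it lies in $\operatorname{conv}(K\cap\delta\Phi)$. Lemma 5 with $H=\Phi^1$ concludes. ∎

## B Proof of Theorem 2

A closed convex set is defined by affine inequalities, so it has no blind point.

Conversely, suppose that the blind set of $\Phi^1$ has empty interior. By Lemma 3, $\operatorname{conv}\Phi^1$ has non-empty interior. Let $x$ be an interior point, and choose $\eta\in(0,1]$ with $x+2\eta\Phi\subseteq\operatorname{conv}\Phi^1$. Put $\lambda=\eta/(6\kappa)$. By scale invariance, every $x'\in x+\eta\Phi$ satisfies
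$$\lambda x'+\lambda\eta\Phi\subseteq\operatorname{conv}(\Phi^1\cap\lambda\Phi).$$
Lemma 5, applied with $\lambda\eta$ and $\lambda$ in place of $\eta$ and $\delta$, shows that a neighbourhood of $\lambda x$ lies in $\widehat{\Phi^1}$. As $\Phi^1$ is closed and its blind set has empty interior, $\lambda x\in\Phi^1$, and so $x\in\Phi^1$. Taking closures gives $\operatorname{conv}\Phi^1=\Phi^1$.

For the last claim, the Borda sets are convex. Now take any standard, scale-invariant system with convex winner sets. By Lemma 3 and scale invariance, each $\Phi^j$ contains the Borda set $\Phi\cap\{\gamma_j\ge0\}$.

Suppose that $\Phi^1$ contains a point with $\gamma_1<0$. Being convex with non-empty interior, it contains a non-empty open set of such points. This open set is covered by the closed sets $\Phi^2,\dots,\Phi^N$, so some $\Phi^1\cap\Phi^j$ has non-empty interior. With rare ties this is impossible, and the system is Borda. ∎

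## C Proof of Theorem 3

Write $x=(u,y)$, where $u_j=x_{1j}$ and $y$ holds the other margins. Let $f$ be multi-affine and nonnegative on $\Phi^1$. For $S\subseteq\{2,\dots,N\}$, set $F_S(y)=f(\mathbf 1_S,y)$ and $a_S=F_S(0)$. When all $u_j<1$, multi-affine interpolation gives
$$f(u,y)=\prod_j(1-u_j)\sum_SF_S(y)\,w^S,\qquad w_j=\frac{u_j}{1-u_j},\quad w^S=\prod_{j\in S}w_j.\tag{1}$$
Since $\Gamma^1\subseteq\Phi^1$, each $F_S$ is nonnegative on its whole cube. Comparing the probabilities $P_y$ and $P_0$ therefore yields
$$a_S\prod_d(1-|y_d|)\le F_S(y)\le a_S\prod_d(1+|y_d|).\tag{2}$$
Let $M=\max_ja_{\{j\}}$. For $j\ne k$ and $0<t<1$, take a cycle $c$ containing $j\to1\to k$. The point $tc$ lies in $\Phi^1$ and has $u_j=-t$ and $u_k=t$. Its part $y$ has $N-2$ non-zero entries, each of size $t$.

**Step 1: larger sets.** Let $k\in S$ and $j\notin S$. Starting from $tc$, raise the margins $u_l$, $l\in S$, to one. By monotonicity,
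$$(1+t)F_S(y)-tF_{S\cup\{j\}}(y)\ge0.$$
With $t=1/(2N-3)$, (2) gives
$$a_{S\cup\{j\}}\le(2N-2)\Big(1+\frac1{N-2}\Big)^{N-2}a_S\le6Na_S.$$
Hence $a_S\le(6N)^{|S|-1}M$ for all $S\neq\emptyset$.

**Step 2: singletons.** At $tc$ itself,
$$0\le(1-t^2)F_\emptyset(y)+t(1+t)F_{\{k\}}(y)-t(1-t)F_{\{j\}}(y)-t^2F_{\{j,k\}}(y).$$
Dropping the last term and using (2),
$$a_{\{k\}}+\frac{a_\emptyset}{t}\ge\Big(\frac{1-t}{1+t}\Big)^{N-1}a_{\{j\}}\ge(1-2Nt)\,a_{\{j\}}.$$
Thus $0\le M-a_{\{k\}}\le2NtM+a_\emptyset/t$ for every $k$ and every $t\in(0,1)$.

**Step 3: conclusion.** Now let $x=(u,y)\ne0$ satisfy the hypothesis, and set $\delta=\|x\|_1$ and $\omega=\delta/(1-\delta)$. Since $B_1(x)\le\delta$, we have $\delta\le1/(12N)$. It follows that $\omega\le\frac{36}{35}\delta\le\frac1{35}$ and $6N\omega\le\frac{18}{35}$.

We have $\|w\|_1\le\omega$, and $\sum_jw_j\ge B_1(x)$ because $w_j\ge u_j$. By (2), $|F_S(y)-a_S|\le(e^\delta-1)a_S\le\omega a_S$. Step 2 with $t=2\omega$ then gives
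$$\sum_jF_{\{j\}}(y)\,w_j\ge MB_1(x)-(4N+1)\omega^2M-\frac{a_\emptyset}2,$$
and Step 1 gives
$$\sum_{|S|\ge2}F_S(y)\,|w^S|\le(1+\omega)M\sum_{m\ge2}\frac{(6N)^{m-1}\omega^m}{m!}\le3(1+\omega)e^{6N\omega}N\omega^2M\le6N\omega^2M.$$
The sum in (1) is therefore at least
$$\big(\tfrac12-\omega\big)a_\emptyset+M\big(B_1(x)-(10N+1)\omega^2\big).$$
This is nonnegative because $(10N+1)\omega^2\le12N\delta^2$. Lemma 1 concludes. ∎

## D Proof of Theorem 4

### D.1 Neutral systems

Suppose that no $r_N$ exists. By Lemma 1, there is a sequence of neutral systems with rare ties, of points $x_m\to0$ and of multi-affine $f_m$ with $|f_m|=1$, such that $f_m(x_m)<0$ and $f_m\ge0$ on the set $L^1$ of the $m$-th system.

For $j=1,2,3$, let $f_{m,j}$ be obtained from $f_m$ by exchanging the labels $1$ and $j$. The set $\{f_{m,j}<0\}\cap(-1,1)^D$ is an open subset of $\Phi^j$. Since ties are rare, these three sets are pairwise disjoint.

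Along a subsequence, the $f_{m,j}$ converge to three non-zero polynomials, no two of which are negative at the same point of $(-1,1)^D$. They share their value at $0$. This value is at most zero because $x_m\to0$, so it is zero. Their lowest parts $h_1,h_2,h_3$ thus have positive degree, each takes a negative value, and no two are negative at the same point of $\mathbb R^D$.

Choose a variable $x_d$ on which $h_1$ depends. Suppose that $h_2$ does not depend on it. The non-empty open set $\{h_2<0\}$ contains a point where $\partial_dh_1\ne0$. Changing $x_d$ at this point makes $h_1$ negative and leaves $h_2$ negative, which is impossible. So $h_2$ depends on $x_d$, and likewise $h_3$.

Now take a point where the three slopes $\partial_dh_j$ are all non-zero. Two of them have the same sign. Sending $x_d$ to $+\infty$ or $-\infty$ makes both polynomials negative, a contradiction. ∎

### D.2 Condorcet-consistent systems

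Here $L^1\supseteq\Gamma^2\cup\Gamma^3$. Let $f$ be multi-affine and nonnegative on this union. Orient the $D$ coordinates so that $[0,1]^D\subseteq\Gamma^2$.

Every non-empty set $S$ of duels contains a duel $d$ such that flipping coordinate $d$ of $\mathbf 1_S$ to $-1$ gives a point of $\Gamma^2\cup\Gamma^3$:

- If $S$ contains a duel not involving 2, flip it. The point stays in $\Gamma^2$.
- Otherwise, if $S$ contains the duel between 2 and 3, flip it. The point is in $\Gamma^3$.
- Otherwise, all the margins of 3 are zero, and any flip gives a point of $\Gamma^3$.

The midpoint of $\mathbf 1_S$ and the flipped point is $\mathbf 1_{S\setminus\{d\}}$, so $f(\mathbf 1_S)\le2f(\mathbf 1_{S\setminus\{d\}})$. By induction, $0\le f(\mathbf 1_S)\le2^{|S|}f(0)$.

Let $\|x\|_1\le1/4$ and $w_d=x_d/(1-x_d)$, so that $\|w\|_1\le1/3$. Interpolating as in (1) in all $D$ variables,
$$\frac{f(x)}{\prod_d(1-x_d)}=\sum_Sf(\mathbf 1_S)\,w^S\ge f(0)\Big(2-\prod_d(1+2|w_d|)\Big)\ge f(0)\,\big(2-e^{2/3}\big)\ge0.$$
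Lemma 1 concludes. ∎

## E Proof of Theorem 6

### E.1 An auxiliary lemma

Split $\{2,\dots,N\}$ into three sets $V_1,V_2,V_3$, each of size at least $s$. For disjoint sets of candidates, write $\rho(A,A')=\sum_{j\in A,\,l\in A'}\rho_{jl}$.

**Lemma 6.** *Let $r>1$ and $1\le k<s$. Suppose that $\rho_{1j}\ge1/r$ for all $j\ne1$, and that for all $k$-element subsets $A_1\subset V_1$ and $A_2\subset V_2$, each of the following sums is at least $r$:*

- (a) $\sum_{j\in V_1\setminus A_1}(\rho_{1j}-1/r)$;
- (b) $\rho(A_1,A_2)$;
- (c) $\rho(V_2\setminus A_2,\{v\})$, for each $v\in V_3$;
- (d) $\rho(V_3,\{v\})$, for each $v\in V_1\cup A_2$.

*Then $x\in\widehat{\Phi^1}$.*

*Proof.* Conditioning on the duels inside $V_1$ and inside $V_2$ writes $P_x$ as a mixture of product laws in which these duels are deterministic. Fix one of these laws. Every tournament has a directed Hamiltonian path (Rédei, 1934). Let $A_1$ be the last $k$ vertices of such a path in $V_1$, and $A_2$ the first $k$ vertices of such a path in $V_2$.

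The sums in (a) to (d) involve pairwise disjoint groups of duels, none of which has been conditioned on. Apply Lemma 2 independently to each group, with $a=1/r$ for (a) and $a=0$ for the others. We obtain a mixture of product laws in each of which every group contains an arc of odds at least $r$, and every arc leaving 1 has odds at least $1/r$.

In such a law, follow arcs of odds at least $r$ from candidate 1. Group (a) leads into $V_1\setminus A_1$, and the first path then reaches all of $A_1$. Group (b) leads into $A_2$, and the second path reaches all of $V_2\setminus A_2$. Groups (c) reach all of $V_3$, and groups (d) reach everyone else.

On the other hand, every arc entering 1 has odds at most $r$. Hence 1 is a Schulze winner in every component of the mixture. ∎

### E.2 Proof of the three claims

**Part 1.** Take $k=\lceil\sqrt s\rceil$ and $r=\sqrt n$. Each sum in Lemma 6 has at least $n$ terms, and each term is at least $1/\sqrt n$. The lemma applies.

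**Part 2.** Consider a point of $\Phi^1\cap(-1,1)^D$, and let $a=\rho_{1j}$ be the smallest odds of candidate 1. The arc $j\to1$ has odds $1/a$. Since 1 is a winner, some arc leaving 1 has odds at least $1/a$. Therefore
$$\sum_{l\ne1}\rho_{1l}\ge\frac1a+(N-2)a\ge2\sqrt{N-2}.$$
The expression $\big(\sum_{l\neq1}\rho_{1l}-2\sqrt{N-2}\big)\prod_{l\ne1}\theta_{l1}$ is a multi-affine polynomial. It is nonnegative on $\Phi^1\cap(-1,1)^D$, and so on $\Phi^1$ by scale invariance and continuity. Lemma 1 concludes.

**Part 3.** Draw $x$ uniformly in $\Phi$. The odds of distinct duels are independent, with $\mathbb P(\rho>t)=1/(1+t)$ in either direction. In particular, $\mathbb E[\min(\rho,T)]=\log(1+T)$. Let $N$ be large, $k=\lceil N^{2/3}\rceil$ and $r=N\log N/20$. We check the hypotheses of Lemma 6.

First, $\min_j\rho_{1j}<1/r$ has probability at most $N/r=20/\log N$.

Next, fix one of the sets $V_l$, a candidate $v\notin V_l$ and a direction. Truncate the corresponding odds between $v$ and $V_l$ at $T=N^{1/4}$. There are between $N/4$ and $N$ of them. By Hoeffding's inequality, their sum is at least $\frac1{16}N\log N-N$, except with probability $e^{-2\sqrt N}$. Deleting any $k$ terms costs at most $kT\le N$, and subtracting $1/r$ from each term costs at most one. What remains exceeds $r$. A union bound over at most $6N$ choices gives (a), (c) and (d) for all $A_1,A_2$.

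For (b), truncate at one. Since $\log2>0.69$, Hoeffding's inequality gives $\rho(A_1,A_2)\ge k^2/2\ge r$, except with probability $e^{-k^2/20}$. There are at most $4^N$ pairs $(A_1,A_2)$ and $k^2\ge N^{4/3}$, so the total failure probability is $O(1/N)$.

Thus $\widehat{\Phi^1}$ fills a proportion $1-O(1/\log N)$ of $\Phi$. The Schulze winner is unique when the margins are non-zero and have distinct absolute values (Schulze, 2011; Tuynman and Mathieu, 2026, Lemma 2). By neutrality, $\Phi^1$ therefore fills a proportion $1/N$, and the claim follows. ∎
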